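# Principal component analysis with a singular weight matrix: polynomial time for Kronecker weights with a correction of fixed rank

Claude

*Autonomous unpublished manuscript*

## 1: Problem

Let $Y$ be an $n\times m$ matrix, $W$ a positive semidefinite matrix of order $nm$, and $p$ an integer. We minimize

$$\sigma(X)=\operatorname{vec}(X-Y)'\,W\operatorname{vec}(X-Y)$$

subject to $\operatorname{rank}(X)\le p$ and $\operatorname{vec}(X-Y)\in\operatorname{range}(W)$. Each null vector of $W$ is thus a linear function of the data that must be reproduced exactly.

De Leeuw (1985), following Keller and Wansbeek (1983), solves the case $W=A\otimes I$. He characterizes existence, constructs solutions as limits of penalized solutions, and computes the limits by truncating a singular value decomposition. Golub, Hoffman and Stewart (1987), Demmel (1987), and Van Huffel and Zha (1991) give solutions of the same kind, which cover all Kronecker products $A\otimes B$.

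One additional constraint is enough to leave this class, and with general weights the problem is NP-hard (Gillis and Glineur, 2011). Ottaviani, Spaenlehauer and Sturmfels (2014) and Kubjas, Sodomaco and Tsigaridas (2022) handle linear constraints by computing all complex critical points. Their number is already $\binom{\min(n,m)}{p}$ without constraints. The convex relaxation of Grussler, Rantzer and Giselsson (2018) can have a duality gap. The penalty method of Wang, Xiao and Liu (2026) finds stationary points under a constraint qualification. The methods of Barvinok (1993) and Grigoriev and Pasechnik (2005) need a fixed number of quadratic forms, whereas the loss of $X=GH'$ involves about $p^2$ of them. We know of no published polynomial algorithm for the global minimum when $p$ is part of the input, even for unit weights and a fixed number of arbitrary linear constraints.

We give such an algorithm. Our assumption is that positive semidefinite $A$ and $B$, of orders $m$ and $n$, are given with

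$$\operatorname{rank}(W-A\otimes B)\le d,\qquad \operatorname{range}(W)\subseteq\operatorname{range}(A\otimes B).\tag{1}$$

De Leeuw's problem is $d=0$, $B=I$. Adding $j$ arbitrary linear constraints on $X-Y$ to it gives (1) with $d=2j$: take $W=\Pi(A\otimes I)\Pi$, with $\Pi$ the projector on the permitted residuals.

For rational data satisfying (1), fixed $d$, and **arbitrary $p$**, we decide whether a solution exists. If it does, we compute an exactly feasible $X$ whose loss is within $2^{-\ell}$ of the global minimum, in time polynomial in $\ell$ and the input length. The degree of the polynomial is $O(d)$ with randomization (theorem 6) and $O(d^3)$ without (theorem 7). Under the randomized exponential time hypothesis the order $O(d)$ is optimal (theorem 8).

The structural reason is theorem 4. A penalized solution still consists of singular components, now of a matrix depending on $2d$ multipliers. They need not be the dominant components, but at most $2d$ pairs are out of order.

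## 2: Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and matrices. Projectors are orthogonal. The feasible set is $\mathcal J$, the infimum of $\sigma$ on it is $\sigma_*$, and the set of minimizers is $\mathcal J_*$.

In statements about computation $Y,W,A,B$ are rational, $d\ge1$, and $N$ is the binary length of the input plus $\ell+d$. Time is counted in bit operations. All constants in $O(\cdot)$ are absolute.

We use two standard results (Basu, Pollack and Roy, 2006, chapters 13 and 14). Let $S\subseteq\mathbf R^v$ be defined by $s$ polynomial equations and inequalities of degree at most $\Delta\ge2$, with integer coefficients of at most $\tau$ bits.

**(R1)** In time $(s\Delta)^{O(v)}\tau^{O(1)}$ one can decide whether $S$ is empty, and otherwise compute a point of $S$. Its coordinates are given exactly, as rational functions of one real algebraic number.

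**(R2)** The image of $S$ under a polynomial obeying the same bounds is a union of $(s\Delta)^{O(v)}$ points and intervals. Their finite nonzero endpoints have absolute values between $2^{-\tau\Delta^{O(v)}}$ and $2^{\tau\Delta^{O(v)}}$.

## 3: Existence

We first remove the constraints that come from $A\otimes B$. The reduction is the classical one behind the papers of 1987.

**Lemma 1:** There are an integer $t$ and an affine bijection $(Z,y)\mapsto X$, from pairs of an $a\times b$ matrix and a vector onto $Y+\operatorname{range}(A\otimes B)$, such that

$$\operatorname{rank}(X)=t+\operatorname{rank}(Z),$$

$$\operatorname{tr}B(X-Y)A(X-Y)'=\sum_{i,j}\beta_i\alpha_j(Z-Z_0)_{ij}^2+\sum_i\gamma_iy_i^2,$$

with positive $\alpha_j,\beta_i,\gamma_i$. For rational data all of these are rational and computable in polynomial time.

**Proof:** After nonsingular row and column transformations the matrices in question are

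$$\begin{pmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}+T\end{pmatrix},$$

with $T$ arbitrary. The trace becomes $\operatorname{tr}B_1TA_1T'$, with $A_1$ and $B_1$ positive definite. Elimination with pivots in $Y_{11}$ splits off an identity block and leaves $\left(\begin{smallmatrix}0&U\\V&T_0+T\end{smallmatrix}\right)$, where $U,V,T_0$ are constant. This matrix has rank

$$\operatorname{rank}(U)+\operatorname{rank}(V)+\operatorname{rank}(E(T_0+T)F),$$

where the rows of $E$ are a basis of the left null space of $V$, and the columns of $F$ a basis of the null space of $U$ (Marsaglia and Styan, 1974).

Choose these bases orthogonal for $B_1^{-1}$ and $A_1^{-1}$ respectively, and complete them to orthogonal bases $\bar E$ and $\bar F$. In the entries of $\bar ET\bar F$ the trace is a sum of squares with product weights. Put $Z=E(T_0+T)F$, and let $y$ collect the entries of $\bar ET\bar F$ outside the block $ETF$. Q.E.D.

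For $B=I$ this $t$ is De Leeuw's $t$. Put $q=\min(p-t,a,b)$. By (1), $\operatorname{range}(W)$ has codimension at most $d$ in $\operatorname{range}(A\otimes B)$. Hence $\mathcal J$ is described by

$$\operatorname{rank}(Z)\le q,\qquad r(Z,y)=0,$$

with $r$ an affine map into $\mathbf R^d$. Factors $G$ and $H$ in $Z=GH'$ will have $q$ columns.

**Theorem 1:** Under (1), $\mathcal J$ is nonempty exactly when $p\ge t$ and $r(GH',y)=0$ has a solution in which $(G,y)$ and $H$ each have at most $d$ nonzero entries. This is always so if $p\ge t+d$.

**Proof:** Start from any solution. With $H$ fixed we have a consistent system of $d$ linear equations in $(G,y)$, so some solution has at most $d$ nonzero entries. Fix it, and argue in the same way for $H$. The converse is clear.

The system $r(Z,y)=0$ is consistent, because $X=Y$ satisfies it. It therefore has a solution with at most $d$ nonzero entries, and then $\operatorname{rank}(Z)\le d$. Q.E.D.

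**Theorem 2:** Under (1), if $\mathcal J$ is nonempty then so is $\mathcal J_*$. For rational data nonemptiness can be decided in time $N^{O(d)}$, and it implies $\sigma_*\le S$ for a computable $S$ with $\log S=2^{O(d)}N^{O(1)}$.

**Proof:** The set $\mathcal J$ is closed and $W$ is positive definite on its range, so the infimum is attained. Theorem 1 leaves $N^{O(d)}$ supports. For each of them $\|r\|^2=0$ is a quartic equation in at most $2d$ unknowns. Apply (R1) to this equation, and (R2) to the values of $\sigma$ on its solution set. Q.E.D.

From here on the data are rational and $\mathcal J$ is nonempty. We take $q\ge1$, since $q=0$ is linear least squares.

## 4: Construction

Following De Leeuw we introduce a penalty,

$$\sigma_\varepsilon(Z,y)=\sigma(X)+\varepsilon^2\|r(Z,y)\|^2,\qquad \sigma_*(\varepsilon)=\min\{\sigma_\varepsilon(Z,y)\mid\operatorname{rank}(Z)\le q\}.$$

For $\varepsilon\ge1$ this is a strictly convex quadratic function, and $\sigma_*(\varepsilon)\le\sigma_*$. In place of a limit we need one explicit $\varepsilon$ and a way back to $\mathcal J$.

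**Theorem 3:** One can compute a positive integer $\varepsilon$ of $2^{O(d)}N^{O(1)}$ bits with the following properties.

a: If $\operatorname{rank}(Z)\le q$ and $\sigma_\varepsilon(Z,y)\le\sigma_*+1$, then some $X\in\mathcal J$ has $\sigma(X)\le\sigma_\varepsilon(Z,y)+2^{-\ell-1}$.

b: For rational $(Z,y)$ such an $X$ can be computed in time $(2d)^{O(d)}$ times a polynomial in $N$ and the length of $(Z,y)$.

**Proof:** We have $\sigma_1(Z,y)\le S+1$, which bounds $(Z,y)$. Elimination with complete pivoting gives $Z=GH'$ with entries at most $\max(1,2^q\|Z\|)$ in absolute value. Thus $(G,H,y)$ lies in a ball that does not depend on $\varepsilon$, and whose radius has $2^{O(d)}N^{O(1)}$ bits.

Cover the ball by the closed cubes of a dyadic grid, so fine that $\sigma$ varies by at most $2^{-\ell-1}$ on each cube. The coordinates of the grid points have $2^{O(d)}N^{O(1)}$ bits. Take a cube containing $(G,H,y)$.

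With $H$ fixed, the points of the cube with the same value of $r$ form a polytope cut out by $d$ linear equations. Move $(G,y)$ to a vertex, where at most $d$ of its coordinates are off the grid. Then fix $(G,y)$ and do the same for $H$. The value of $r$ has not changed, and we are on a face of the cube of dimension at most $2d$.

On this face $\|r\|^2$ is a quartic with coefficients of $2^{O(d)}N^{O(1)}$ bits. By (R2) its minimum is either zero or at least $\omega$, where $\log(1/\omega)=2^{O(d)}N^{O(1)}$. The bound $\omega$ depends neither on the face nor on $\varepsilon$.

Choose $\varepsilon^2>(S+1)/\omega$. Our point has $\|r\|^2\le(S+1)/\varepsilon^2<\omega$, so the face contains a zero of $r$. This proves a. For b, find the two vertices by linear programming and the zero by (R1). Q.E.D.

## 5: Computation

A strictly convex rational quadratic function of length $s$ has Hessian at least $2^{-s^{O(1)}}I$. Its near-minimizers on matrices of rank at most $q$ therefore lie in a ball of radius $2^{s^{O(1)}}$, also after a sufficiently small change of coefficients. So changes below a computable bound $2^{-(s+\ell)^{O(1)}}$ preserve strict convexity and cost less than $2^{-\ell-3}$ in the minimization. We call such changes negligible.

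Put $k=2d$. By (1), $\sigma_\varepsilon$ is the sum of squares of lemma 1 plus a quadratic polynomial in $k$ linear forms of $(Z,y)$. Minimizing over $y$ leaves the sum of squares in $Z$ plus a quadratic polynomial in $k$ linear forms of $Z$. Make a negligible change that turns the $\alpha_j$ and $\beta_i$ into rational squares, and rescale the rows and columns of $Z$. Up to a constant we obtain the strictly convex function

$$f(Z)=\|Z\|^2-2\langle C_0,Z\rangle+Q(L(Z)),\qquad L(Z)=(\langle C_1,Z\rangle,\dots,\langle C_k,Z\rangle),\tag{2}$$

where $Q$ is a quadratic form, possibly indefinite. Let $f_*$ be its minimum over $\operatorname{rank}(Z)\le q$.

Let $N_1=2^{O(d)}N^{O(1)}$ bound the length of (2), and also $k$ and $\ell+3$. The letter $K$ stands for computable bounds $2^{N_1^{O(1)}}$ that depend only on (2), not always the same one.

For a projector $P$ of order $b$ and rank $q$, let $Z(P)$ minimize $f$ subject to $Z=ZP$, and put $\varphi(P)=f(Z(P))$. Then $\varphi$ is continuous, with minimum $f_*$. For a symmetric $D$ with entries in $[0,1]$ define

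$$\varphi_D(P)=\varphi(P)-\operatorname{tr}DP,\qquad C(\lambda)=C_0+\sum_{l=1}^k\lambda_lC_l,\qquad M(\lambda)=C(\lambda)'C(\lambda)+D.$$

If $P$ commutes with a symmetric $M$, take common orthonormal eigenvectors $v_i$, with $Mv_i=\mu_iv_i$. Call $i$ *inside* if $Pv_i=v_i$, and *outside* otherwise. A *$\delta$-inversion* is a pair $(i,j)$ with $i$ inside, $j$ outside, and $\mu_i-\mu_j<\delta$.

**Theorem 4:** If $P$ minimizes $\varphi_D$, there is a $\lambda$ with $\|\lambda\|\le K$ such that $Z(P)=C(\lambda)P$, the matrices $P$ and $M(\lambda)$ commute, and there are at most $k$ $0$-inversions.

**Proof:** Write $Z=Z(P)$ and $C=Z-\frac12\nabla f(Z)$. Then $C=C(\lambda)$ with $\lambda=-\frac12\nabla Q(L(Z))$, and $\|\lambda\|\le K$ because $f(Z)\le f(0)$. The definition of $Z$ gives $\nabla f(Z)P=0$, that is, $Z=CP$. For every $\tilde Z$,

$$f(\tilde Z)-f(Z)=\|\tilde Z-C\|^2-\|Z-C\|^2+Q(L(\tilde Z-Z)).$$

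Substitute $\tilde Z=C\tilde P$, with $\tilde P$ any projector of rank $q$. With $M=M(\lambda)$ this gives

$$0\le\varphi_D(\tilde P)-\varphi_D(P)\le-\operatorname{tr}M(\tilde P-P)+Q(L(C(\tilde P-P))).\tag{3}$$

Take $\tilde P=P_s=e^{s\Omega}Pe^{-s\Omega}$ with $\Omega$ skew. The term linear in $s$ must vanish for all $\Omega$, so $MP=PM$.

Suppose that for some $\delta\ge0$ there are more than $k$ $\delta$-inversions. Let $\Omega=\sum\theta_{ij}(v_jv_i'-v_iv_j')$, summed over these pairs. The derivative of $P_s$ at zero is $\dot P=\sum\theta_{ij}(v_jv_i'+v_iv_j')$. We can choose $\theta$ with $\sum\theta_{ij}^2=1$ so that the $k$ equations $L(C\dot P)=0$ hold. The last term of (3) is then of order $s^4$, and expanding the trace yields

$$0\le\varphi_D(P_s)-\varphi_D(P)\le s^2\sum\theta_{ij}^2(\mu_i-\mu_j)+Ks^3\qquad(0\le s\le1).\tag{4}$$

The sum is less than $\delta$. For $\delta=0$ and small $s$ this is a contradiction. Q.E.D.

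For $k=0$ and $D=0$ we recover the truncated singular value decomposition. Counting negative directions in this way is familiar from trust region problems (Yuan, 1990).

We need the same count for a positive $\delta$. We obtain it from a random linear term, as in the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

**Theorem 5:** Let $0<\eta\le1$ and $\delta=\eta/(72b^4)$. Let $R>24b^3K/\delta$ be an integer, with $K\ge1$ as in (4), and put $h=\eta/R$. Draw the entries $D_{ij}$, $i\le j$, independently and uniformly from $\{h,2h,\dots,Rh\}$. With probability at least $3/4$, every minimizer of $\varphi_D$ has at most $k$ $\delta$-inversions.

**Proof:** The function $V(D)=\max_P(\operatorname{tr}DP-\varphi(P))$ is convex. Let $E$ be a coordinate direction, $e_ie_i'$ or $e_ie_j'+e_je_i'$ with $i\ne j$. Since $|\operatorname{tr}EP|\le1$, the function $V$ is 1-Lipschitz along $E$. The second differences

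$$V(D+hE)-2V(D)+V(D-hE)$$

are nonnegative, and their sum over the $R$ values of this coordinate telescopes to at most $2h$. Their mean is thus at most $2h^2/\eta$. Put $\Gamma=8b^2/\eta$. By Markov's inequality, with probability at least $3/4$ the second differences in all coordinate directions are at most $\Gamma h^2$.

Assume this event. Let $P$ be a minimizer, and put $\rho=\varphi_D(\tilde P)-\varphi_D(P)$. Bounding $V(D\pm hE)$ from below by means of $\tilde P$, and $V(D\mp hE)$ by means of $P$, gives

$$h\,|\operatorname{tr}E(\tilde P-P)|\le\Gamma h^2+\rho .$$

If there are more than $k$ $\delta$-inversions, take $\tilde P=P_s$ from (4), with $s=3b\Gamma h=24b^3/R<\delta/K$. The first derivative of $P_s$ has norm $\sqrt2$, and the second has norm at most $2\sqrt2$. Hence $\|P_s-P\|\ge s$, and some entry of $P_s-P$ is at least $s/b=3\Gamma h$ in absolute value. It follows that $\rho\ge2\Gamma h^2=2\delta s^2$. But (4) gives $\rho<2\delta s^2$. Q.E.D.

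A projector with few inversions can be described by few parameters. For an interval $I=(I^-,I^+)$ let $\Pi(I)$ be the projector on the eigenvectors of $M$ with eigenvalues in $I$.

**Lemma 2:** Suppose $P$ commutes with $M$ and has at most $\kappa$ $\delta$-inversions, where $0<\delta\le1$. Then

$$P=\sum_{j=0}^{\kappa}\Pi(I_j)+\sum_{j=1}^{\kappa}c_j\,\Pi(J_j)x_jx_j'\Pi(J_j),\tag{5}$$

where $|c_j|\le1$, $\|x_j\|\le2^b$, and the $x_j$ have at most $2\kappa$ nonzero entries in total. The intervals may be empty, and each endpoint is at distance $\delta/(2b)$ from the spectrum of $M$.

**Proof:** Cut the ordered spectrum into clusters at all gaps of at least $\delta/b$. Each cluster has diameter less than $\delta$. If cluster $g$ has $i_g$ inside and $o_g$ outside indices, then $\sum i_go_g\le\kappa$.

Call a cluster heavy if $i_g\ge o_g$, and light otherwise. A light cluster directly above a heavy one supplies an inversion. So the heavy clusters form at most $\kappa+1$ runs, and these give the first sum.

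To obtain $P$ we must subtract $vv'$ for each outside eigenvector of a heavy cluster, and add it for each inside eigenvector of a light cluster. There are $\sum\min(i_g,o_g)\le\kappa$ such terms.

Write the projector of a cluster as $VV'$, where $V$ has $i_g+o_g$ orthonormal columns. By the Cauchy–Binet formula some maximal square submatrix of $V$ has squared determinant at least $2^{-b}$. Its singular values are at most one, so its inverse has spectral norm at most $2^{b/2}$. Each unit vector in the range of $V$ is therefore $VV'x$, with $x$ supported on the rows of this submatrix and $\|x\|\le2^b$. The total support is at most $\sum\min(i_g,o_g)(i_g+o_g)\le2\kappa$.

Finally, take for each run or cluster its convex hull, extended by $\delta/(2b)$ on both sides. Q.E.D.

Spectral projectors can be algebraic functions of exponential degree in $\lambda$. We replace them by rational functions of polynomial degree, using the construction of Newman (1964).

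**Lemma 3:** Let $\kappa$, a rational $0<\delta\le1$, and a rational $D$ of length $N_1^{O(1)}$ be given. In time $(N_1+\kappa+\log(1/\delta))^{O(k+\kappa)}$ one can compute a rational $Z$ of rank at most $q$ with the following property. If a minimizer $P$ of $\varphi_D$ has at most $\kappa$ $\delta$-inversions, then $f(Z)\le\varphi(P)+2^{-N_1-1}$.

**Proof:** For a positive integer $e$ put

$$u(x)=\prod_{j=-e}^{e}(x+2^j)^e,\qquad \chi(x)=\frac{u(x)^2}{u(x)^2+u(-x)^2}.$$

On the real line the denominator is at least one, $0\le\chi\le1$, and $\chi(-x)=1-\chi(x)$. If $2^{-e}\le x\le2^e$, then all ratios $|x-2^j|/(x+2^j)$ are at most one, and one of them is at most $1/3$. Hence $1-\chi(x)\le9^{-e}$.

Fix a support of size at most $2\kappa$ for $(x_1,\dots,x_\kappa)$. There are at most $(b\kappa+1)^{2\kappa}$ choices. Let $w$ consist of $\lambda$, the endpoints of the intervals, the $c_j$, and the entries in the support. These are $O(k+\kappa)$ real variables. Define the symmetric matrix $\hat P(w)$ by (5), with each $\Pi(I)$ replaced by

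$$\chi(M(\lambda)-I^-)-\chi(M(\lambda)-I^+).$$

Let $\xi<1/(4b)$ be a tolerance with $N_1^{O(1)}$ bits, to be fixed below. Call $w$ admissible if

$$\|\lambda\|\le K,\qquad\|\hat P^2-\hat P\|\le\xi,\qquad\operatorname{tr}\hat P\le q+\tfrac12,$$

with $K$ as in theorem 4. The point $w=0$ is admissible. For admissible $w$, rounding the eigenvalues of $\hat P$ to $0$ or $1$ changes it by at most $2\xi$, and gives a projector of rank at most $q$. Approximate this projector by $HH'$ with rational $H$, and $\lambda$ by a rational vector. This yields a rational $Z$ of rank at most $q$ with $f(Z)\le f(C(\lambda)\hat P)+K\xi$.

Conversely, let $P$ be as in the statement, and take $w$ from theorem 4 and lemma 2. Choose $e=(N_1+\kappa+\log(1/\delta))^{O(1)}$ so large that all distances between endpoints and eigenvalues lie in $[2^{-e},2^e]$, and that

$$6b(\kappa+1)4^b9^{-e}\le\xi/4.$$

The left side bounds $\|\hat P(w)-P\|$. So this $w$ is admissible, and $f(C(\lambda)\hat P)\le\varphi(P)+K\xi$.

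It therefore suffices to minimize $f(C(\lambda)\hat P(w))$ to within $\xi$, over all supports and all admissible $w$. We fix $\xi$ so that the errors total at most $2^{-N_1-1}$.

By Cramer's rule the entries of $\hat P$ are rational functions of $w$ with a common positive denominator. Their degrees and coefficient lengths are polynomial in $N_1+\kappa+e$, and they can be expanded by interpolation within the stated time. After clearing denominators, admissibility together with an upper bound on the objective is a system of four polynomial inequalities in $O(k+\kappa)$ variables. On admissible points the objective is at most $K$ in absolute value, so bisection with (R1) completes the computation. Q.E.D.

**Theorem 6:** For rational data satisfying (1), and any $p$, there is a randomized algorithm running in time $(2^dN)^{O(d)}$ with the following properties.

a: It decides without error whether $\mathcal J$ is empty. If not, it returns an $X\in\mathcal J$ with real algebraic entries.

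b: With probability at least $1-4^{-N}$ this $X$ satisfies $\sigma(X)\le\sigma_*+2^{-\ell}$.

**Proof:** Decide feasibility by theorem 2, take $\varepsilon$ from theorem 3, and form (2). Apply theorem 5 with $\eta$ and $R$ powers of two of $N_1^{O(1)}$ bits, and $2b^2\eta\le2^{-N_1-1}$. Since $|\operatorname{tr}DP|\le b^2\eta$, a minimizer of $\varphi_D$ has $\varphi(P)\le f_*+2^{-N_1-1}$.

Lemma 3 with $\kappa=k$ now gives $f(Z)\le f_*+2^{-N_1}$ with probability at least $3/4$, in time $N_1^{O(k)}$. Repeat this $N$ times and keep the best $Z$. Undo the scaling and minimize over $y$. Unless all repetitions failed,

$$\sigma_\varepsilon(Z,y)\le\sigma_*(\varepsilon)+2^{-\ell-1}\le\sigma_*+2^{-\ell-1},$$

and theorem 3 supplies $X$. If its procedure finds no zero, return the feasible point from theorem 2. Q.E.D.

## 6: Deterministic derivation

Randomness entered only through theorem 5. We can replace it by a deformation that bounds the multiplicities of eigenvalues for all $\lambda$ at once. This idea is due to Grigoriev and Pasechnik (2005).

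**Theorem 7:** Under the assumptions of theorem 6, and for nonempty $\mathcal J$, an $X\in\mathcal J$ with $\sigma(X)\le\sigma_*+2^{-\ell}$ can be computed deterministically in time $(2^dN)^{O(d^3)}$.

**Proof:** Transpose $Z$ if necessary, so that $a\ge b$. Take $D=0$ and $c=2k+3$. If $b<c$, lemma 3 applies with $\delta=1$ and $\kappa=c^2$. So let $b\ge c$.

For $l=0,\dots,k$ let $E_l$ be the $a\times b$ diagonal matrix with entries $i^{l+1}$, $i=1,\dots,b$. For $\lambda=(\lambda_0,\dots,\lambda_k)$ put

$$C_\tau(\lambda)=\sum_{l=0}^k\lambda_l(C_l+\tau E_l).$$

Call a real $\tau$ bad if, for some real unit vector $\lambda$, the matrix $C_\tau(\lambda)'C_\tau(\lambda)$ has an eigenvalue of multiplicity at least $c$.

Only finitely many $\tau$ are bad. To see this put $F_s(\lambda)=\sum\lambda_l(sC_l+E_l)$. Consider the complex $s$ for which $F_s(\lambda)'F_s(\lambda)-\nu^2I$ has nullity at least $c$ at some complex $(\lambda,\nu)\ne0$. The conditions are homogeneous in $(\lambda,\nu)$, so by elimination theory these $s$ form an algebraic subset of $\mathbf C$. At $s=0$ the matrix is diagonal with entries $\pi(i)^2-\nu^2$, where $\pi(x)=\sum\lambda_lx^{l+1}$. The polynomial $\pi^2-\nu^2$ is nonzero and has degree less than $c$. The subset thus omits zero and is finite. It contains $1/\tau$ for each bad $\tau\ne0$.

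Let $\mu_i$ be the eigenvalues of $C_\tau(\lambda)'C_\tau(\lambda)$. Let $\psi(\tau,\lambda,\mu)$ be the elementary symmetric function of degree $b-c+1$ in the numbers $(\mu_i-\mu)^2$. Up to sign it is a coefficient of a characteristic polynomial, so it is a polynomial with degree and coefficient lengths $N_1^{O(1)}$. At real points it vanishes exactly when $\mu$ has multiplicity at least $c$.

By (R2) there are $N_1^{O(k)}$ bad values. Choose $\eta$ so that replacing $C_l$ by $C_l+\tau E_l$ in (2) is negligible for $0<\tau\le\eta$. Test $\tau=\eta,\eta/2,\eta/3,\dots$ by (R1) until a value is found that is not bad, and make this replacement. The new length is $N_1^{O(1)}$.

On the compact set $\|\lambda\|=1$, $|\mu|\le K$, we now have $\psi>0$, and hence $\psi\ge2^{-N_1^{O(k)}}$ by (R2). If $c$ eigenvalues are within $\delta$ of $\mu$, then $\psi\le K\delta^2$. So for a computable $\delta=2^{-N_1^{O(k)}}$ no interval of length $\delta$ contains $c$ eigenvalues. By homogeneity this also holds whenever $\lambda_0=1$.

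Take a minimizer $P$ for the deformed function. Order the eigenvalues of $M(\lambda)$ decreasingly, with inside indices first in case of ties. Theorem 4 allows at most $k$ $0$-inversions, so every inside index is at most $q+k$, and every outside index exceeds $q-k$. A $\delta$-inversion $(i,j)$ also has $j-i<c$. Each of $i$ and $j$ therefore takes at most $2k+c$ values.

Apply lemma 3 with $\kappa=(4k+3)^2$. This takes time $N_1^{O(k^3)}$. Finish as in theorem 6. Q.E.D.

## 7: Relationship with the subset sum problem

The randomized exponential time hypothesis says that, for some $s>0$, no bounded-error algorithm solves 3-SAT in $v$ variables in time $O(2^{sv})$. By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the textbook reduction, the same then holds for the subset sum problem with $v$ positive integers of $O(v)$ bits. We split such an instance into groups, as Pătraşcu and Williams (2010) do.

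**Theorem 8:** Under this hypothesis there is a $c>0$ such that, for every $d\ge6$, the task of theorem 6 cannot be performed in time $O(N^{cd})$. This holds even if $p=1$, $A$ and $B$ are identity matrices, and $W$ is a projector.

**Proof:** Split the integers into $g=\lfloor d/3\rfloor-1$ groups of nearly equal size. Let the diagonal matrix $E_i$ list the subset sums of group $i$. Let $\theta$ be the target, and let $T$ be $1+g$ plus the square of the sum of all the integers. For $z=(w_0,\dots,w_{g+1},x_1,\dots,x_g)$ consider

$$w_0^2=1,\qquad\|z\|^2=T,\qquad\sum_{i=1}^gw_0w_i=\theta,$$

$$\|x_i\|^2=1,\qquad x_i'E_ix_i=w_0w_i,\qquad x_i'E_i^2x_i=w_i^2\qquad(i=1,\dots,g).$$

These are $3g+3\le d$ linear equations in $zz'$. Let $\mathcal L$ be the affine space of all square matrices satisfying them. A subset with sum $\theta$ gives a solution $z$: take coordinate vectors for the $x_i$, and use $w_{g+1}$ as slack. So we may assume that $\mathcal L$ is nonempty.

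Let $Y$ be the element of $\mathcal L$ of least norm, and $W$ the projector on $\mathcal L-Y$. Then (1) holds, and $\sigma(X)=\|X\|^2-\|Y\|^2$ on $\mathcal L$. A solvable instance gives a feasible $X=zz'$ with $\|X\|=T$.

Conversely, let $X=z\tilde z'$ be feasible, with $\|z\|=\|\tilde z\|$ and $\|X\|^2\le T^2+\gamma$, where $0<\gamma\le1$. Because $\operatorname{tr}X=T$,

$$\|z-\tilde z\|^2=2(\|X\|-T)\le\gamma.$$

Thus $z$ satisfies the equations up to $2^{O(v)}\gamma^{1/2}$. Expanding the square gives $\|E_ix_i-w_0w_ix_i\|^2\le2^{O(v)}\gamma^{1/2}$. Take $\gamma=2^{-Cv}$ with $C$ a large constant. Then each $w_0w_i$ is within $2^{O(v)}\gamma^{1/4}$ of a diagonal entry of $E_i$. These entries are integers whose sum is within $1/2$ of $\theta$, so the instance is solvable.

Accuracy $\ell=O(v)$ therefore decides the instance. For fixed $d$ we have $N=2^{O(v/g)}v^{O(1)}$, and $d\le8g$. Time $O(N^{cd})$ would be $2^{O(cv)}$ times a polynomial in $v$, which contradicts the hypothesis for small $c$. Q.E.D.

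## 8: Further results

The method also applies to fair principal component analysis. There one maximizes $\min_l\operatorname{tr}M_lP$ over projectors of rank $q$, for rational symmetric $M_1,\dots,M_k$. Tantipongpipat et al. (2019) give polynomial algorithms for $k=2$, and for $k$ and $q$ both fixed. For small $\gamma>0$ put

$$\varphi(P)=\max_\lambda\Big(-\sum_l\lambda_l\operatorname{tr}M_lP-\gamma\|\lambda\|^2\Big),$$

with $\lambda$ in the unit simplex. This is within $\gamma$ of $-\min_l\operatorname{tr}M_lP$. Strong concavity in $\lambda$ gives (3), with $M=\sum\lambda_lM_l+D$ and last term $(4\gamma)^{-1}\sum_l(\operatorname{tr}M_l(\tilde P-P))^2$. The inversion counts in theorems 4 and 5 use nothing else. The search of lemma 3, with objective $-\min_l\operatorname{tr}M_l\hat P(w)$, therefore computes the optimal value to within $2^{-\ell}$ in randomized time $N^{O(k)}$, for every $q$.

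Our guarantees concern feasibility and loss, and we do not bound the distance from $X$ to $\mathcal J_*$. The algorithms are not meant as practical numerical methods. We leave open whether the range condition in (1) can be dropped, and whether degree $O(d)$ can be reached deterministically.
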